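\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ROC}{\mathit{AUC}}
\DeclareMathOperator{\auc}{auc}
\DeclareMathOperator{\rem}{rem}
\DeclareMathOperator{\add}{add}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title{Optimal Attack Tolerance of Link Prediction:\\ The Cost of Hiding Relations in a Graphon Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The common link prediction algorithms can be fooled by people who edit a few of their connections. How much harder to fool can an algorithm be made? We answer this question for $n$-node networks drawn from any fixed bounded graphon, when the average degree $d$ and the expected number $m$ of randomly chosen secret links both tend to infinity and are $o(n)$. If the evaders may remove $\rho md$ edges and add $\alpha md$ edges anywhere, the best expected AUC that can be guaranteed converges to the value of an explicit transport problem. A randomized polynomial-time algorithm, given the degree and the budgets but not the graphon, comes arbitrarily close to this value. Evaders who know the graphon can hold every algorithm to it by editing only their own edges. Three conclusions follow in this setting. An attack with $o(d)$ edits per link, which is enough to defeat nine standard local indices, does not affect the best algorithm. Additions alone do not affect it either, for any fixed $\alpha$. Finally, the least numbers of removals and additions per link needed for complete concealment differ by twice the friendship-paradox gap.
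\end{abstract}

\section*{Introduction}

Leaving a relationship undeclared does not keep it private, since a link prediction algorithm may infer it from the rest of the network. Waniek et al.~\cite{waniek} asked what ``evaders'' can do against a ``seeker'' who runs such an algorithm. They proved that optimal rewiring is NP-complete for nine local similarity indices, and found that two simple heuristics nevertheless work well. In their experiments, removing edges tended to help more than adding them. They closed by calling for algorithms that better withstand evasion.

Subsequent work mapped the complexity of attacks on particular indices~\cite{zhouattack,dey}. The closest work on defence, by Zhou, Michalak and Vorobeychik~\cite{zhoudefence}, keeps the index fixed and lets the seeker verify a limited number of node pairs. Robustness certificates are also available for particular graph learning models~\cite{bojchevski}. These results do not say whether the observed fragility belongs to the algorithms studied or to link prediction itself.

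We therefore let the seeker choose \emph{any} algorithm, and ask: (i) what accuracy can be guaranteed against a given budget? (ii) can it be guaranteed efficiently, without knowing the law of the network? and (iii) is unfriending still better than befriending? We settle these questions asymptotically for the area under the ROC curve ($\ROC$) in bounded graphon networks, a class that includes stochastic block models and latent space models with bounded kernels. We assume that the secret links are chosen at random, and that their number and the average degree grow sublinearly in the number of nodes. The answer to (i) is the value of a transport problem. The answer to (ii) is yes. As for (iii), befriending alone achieves nothing in any of these networks, whereas unfriending alone can achieve complete concealment in some of them.

Transport is known to govern adversarial classification when each test example is perturbed separately and the training data are clean~\cite{bhagoji}. Our linear program uses the duality of Wasserstein-robust optimization~\cite{esfahani}, which has been applied to $\ROC$~\cite{ma}, and randomized predictors as in~\cite{meunier}. The difficulty in a network is that no features are given. They must be learned from the attacked graph, and colluding evaders can spend their edits on corrupting them. Robust methods for block models, such as~\cite{montanari,chen}, control global errors, and a small global error can be concentrated entirely on the $o(n)$ evaders. Our main technical step is to learn features that remain accurate on the evaders' neighbourhoods, so that no constant factor is lost in the budget. It combines max-norm estimation~\cite{srebro}, Grothendieck's inequality as used in~\cite{guedon}, and a filter in the style of~\cite{diakonikolas}. To our knowledge, the resulting theorem is the first to determine the optimal attack tolerance of link prediction in this class of networks.

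\section*{Results}

\subsection*{Theoretical Analysis}

Throughout, $n\to\infty$, and the parameters $d=d_n$ and $m=m_n$ satisfy
\begin{equation}\label{eq:regime}
d\to\infty,\qquad m\to\infty,\qquad d=o(n),\qquad m=o(n).
\end{equation}
They may grow arbitrarily slowly. The following game adapts the problem of Evading Link Prediction~\cite{waniek}.

\begin{definition}[The Hiding Game]
Let $G=(V,E)$ be a network on $n$ nodes. Each edge is placed in the set $H$ of \emph{secret links} independently with probability $\theta=2m/(nd)$. A \emph{$(\rho,\alpha)$-attack} sees $G$ and $H$ and chooses, possibly at random, a set $E^-\subseteq E\setminus H$ and a set $E^+$ of non-edges of $G$, with
\[
|E^-|\le\rho md,\qquad |E^+|\le\alpha md.
\]
It publishes $G'=(V,E')$, where $E'=(E\setminus(H\cup E^-))\cup E^+$. A \emph{predictor} sees only $G'$ and scores its non-edges. The payoff $\ROC$ is the probability that a uniformly chosen secret link has a higher score than a uniformly chosen non-edge of $G'$ outside $H$, with ties counting $1/2$. If either set is empty, the payoff is $1/2$.
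\end{definition}

The attack may depend on the predictor, but not on the predictor's coin flips. We call the endpoints of the secret links \emph{evaders}.

A \emph{graphon} is a symmetric Borel function $W:[0,1]^2\to[0,M]$, normalized so that $\iint W=1$. In the network $G(n,d,W)$, the nodes have independent uniform \emph{types} $x_u\in[0,1]$. Given the types, each pair $uv$ is an edge independently with probability $dW(x_u,x_v)/n$. Thus the average degree is about $d$, and there are about $m$ secret links. The types of a secret link have density $W$, while those of a typical non-edge are asymptotically uniform.

A node of type $x$ can pass for one of type $x'$ by removing about $d\,r(x,x')$ edges and adding about $d\,r(x',x)$, where
\[
r(x,x')=\int_0^1\big(W(x,z)-W(x',z)\big)_+\,dz .
\]
For an integrable function $g$ on $[0,1]^2$, let
\[
\auc(g)=\frac12\int_{[0,1]^2}\int_{[0,1]^2}\max\{g(z),g(z')\}\,dz\,dz' .
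\]
If $g$ is a density, this is the best $\ROC$ for telling $g$ from the uniform density.

\begin{definition}[Disguise]
A \emph{disguise} $\gamma$ is the law of a quadruple $(x,y,x',y')$ in which $(x,y)$ has density $W$ and $(x',y')$ has some density $g_\gamma$. Its costs are
\[
\rem(\gamma)=\Ex\big[r(x,x')+r(y,y')\big],\qquad
\add(\gamma)=\Ex\big[r(x',x)+r(y',y)\big].
\]
We define
\[
\Phi(\rho,\alpha)=\inf\big\{\auc(g_\gamma):\ \rem(\gamma)\le\rho,\ \add(\gamma)\le\alpha\big\}.
\]
\end{definition}

Our main theorem states that $\Phi$ is the limiting value of the game. The algorithm PTR and the attack LTI are described below, and the proof is in Sections~S2 and~S3.

\begin{theorem}\label{thm:main}
Fix a bounded graphon $W$, budgets $\rho,\alpha\ge0$, and $\varepsilon>0$. Let $G=G(n,d,W)$ and assume~\eqref{eq:regime}.
\begin{enumerate}[label=(\alph*)]
\item For every sufficiently large fixed $k$, the randomized polynomial-time predictor PTR, with input $(G',d,\rho,\alpha,k)$, satisfies
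\[
\Ex\,\ROC\ge\Phi(\rho,\alpha)-\varepsilon-o(1)
\]
against every sequence of $(\rho+o(1),\alpha+o(1))$-attacks.
\item There is a sequence of $(\rho,\alpha)$-attacks, which depend on $W$ and edit only pairs containing an evader, such that
\[
\Ex\,\ROC\le\Phi(\rho,\alpha)+\varepsilon+o(1)
\]
uniformly over all predictors, including those that know $W$ and the attack and have unlimited running time.
\end{enumerate}
\end{theorem}

In the limit, then, the seeker gains nothing from knowing $W$ or from unlimited computation. The evaders gain nothing from being allowed to edit the connections between other people.

\subsection*{The PTR Algorithm}

PTR (\emph{Profile-Transport-Ranking}) describes each node by how many friends it has in each of several learned classes. It then treats the visible edges as examples of what the secret links looked like before the attack, and finds the ranking that best protects those examples. Let $A'$ be the adjacency matrix of $G'$, let $J$ be the all-ones matrix, and let $k$ be a positive integer.

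\begin{enumerate}
\item \emph{Flag.} Put every node of degree above $kd$ into a set $F$. Then repeat the following while it is possible. Find a positive semidefinite matrix $X$, indexed by $V\setminus F$, with nonnegative entries and trace $1$, such that
\[
\big\langle A'-\tfrac{kd}{n}J,\,X\big\rangle\ge d/k^2 ,
\]
and add one node to $F$, choosing $w$ with probability $X_{ww}$. Steps 2--5 use all of $G'$, including the flagged nodes.

\item \emph{Denoise.} Let $Y'$ be the matrix nearest to $(n/d)A'$, in Frobenius norm, in the compact convex set
\[
\mathcal M=\big\{(\langle a_u,b_v\rangle)_{u,v\in V}:\ a_u,b_v\in\R^{2n},\ |a_u|^2\le k,\ |b_v|^2\le k\big\}.
\]

\item \emph{Classify.} Let $t=k^4$. Draw landmarks $\ell_1,\dots,\ell_t\in V$ and shifts $\xi_1,\dots,\xi_t\in[0,1)$ independently and uniformly. The \emph{class} of $w$ is $(\lfloor kY'_{w\ell_i}+\xi_i\rfloor)_{i\le t}$. There are $K=(2k^2+1)^t$ possible classes.

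\item \emph{Count.} The \emph{profile} $p'_u\in\R^K$ lists the number of neighbours of $u$ in each class, divided by $d$. For $e=(u,v)\in V^2$, put $p'_e=(p'_u,p'_v)$. For vectors $p,q$, put $D(p,q)=\sum_i(p_i-q_i)_+$.

\item \emph{Optimize.} Consider doubly stochastic matrices $Z$ with rows $e\in V^2$ and columns $j=1,\dots,n^2$, and write $f(e)=\sum_jZ_{ej}(j-\frac12)/n^2$. Over $Z$, over $\lambda,\mu\in[0,k]$, and over $h:V^2\to\R$, solve
\begin{align*}
\text{maximize}\quad&\avg_{E'}h(e)-\lambda\rho-\mu\alpha\\
\text{subject to}\quad&h(e)\le f(e')+\lambda D(p'_e,p'_{e'})+\mu D(p'_{e'},p'_e)\quad\text{for all }e,e'.
\end{align*}
Here $\avg$ is the average over a set of edges, each taken in both orientations. Call the optimal value $\Gamma$; it lies in $[0,1]$.

\item \emph{Score.} Give the score $n^2+1$ to every non-edge with an endpoint in $F$. For each other non-edge independently, choose a random orientation $e$ and draw its score from row $e$ of $Z$.
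\end{enumerate}

The number $f(e)$ is the probability that a draw from row $e$ outranks a draw from a uniformly chosen row. The numbers $\lambda$ and $\mu$ are prices for removing and adding edges. The algorithm solves at most $n+2$ semidefinite programs and one linear program. We treat their solutions as exact; a sufficiently small inverse-polynomial error does not affect the analysis.

The output also certifies the algorithm's accuracy without any graphon assumption; see the proof in Section~S1.

\begin{theorem}\label{thm:certificate}
Fix $k,\rho,\alpha$ and assume~\eqref{eq:regime}. Consider any sequence of networks with $(1+o(1))nd/2$ edges in which the nodes of degree above $kd$ have total degree $o(nd)$. Against every sequence of $(\rho+o(1),\alpha+o(1))$-attacks, PTR satisfies
\[
\Ex\,\ROC\ge\Ex\big[\Gamma-2|F|/n\big]-1/k-o(1).
\]
\end{theorem}

\subsection*{The LTI Attack}

LTI (\emph{Latent-Type-Impersonation}) carries out a disguise $\gamma$. Call a secret link \emph{isolated} if it shares no endpoint with another secret link. For each isolated link $uv$, independently draw new types $(x'_u,x'_v)$ from $\gamma$ conditioned on $(x,y)=(x_u,x_v)$. Every other node keeps $x'_w=x_w$.

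Given the original types and $H$, a pair outside $H$ with types $x,y$ is an edge with probability
\[
\pi(x,y)=\frac{(1-\theta)p}{1-\theta p},\qquad p=\frac dnW(x,y).
\]
For each such pair, let $\pi$ and $\pi'$ be this probability under the old and new types. If $\pi'<\pi$ and the pair is an edge, remove it with probability $1-\pi'/\pi$. If $\pi'>\pi$ and it is a non-edge, add it with probability $(\pi'-\pi)/(1-\pi)$. These decisions are independent. If the result would exceed a budget, make no edits.

The attack does not need the true types. A sample from their conditional law given $G$ produces the same joint law of $(G,H,G')$. We do not claim that this sample can be drawn efficiently.

\subsection*{Unfriending versus Befriending}

Let $\deg_W(x)=\int W(x,z)\,dz$ and $\sigma^2=\int(\deg_W-1)^2$. To first order, an endpoint of a random edge has $\sigma^2d$ more friends than a random node; this is the gap in the friendship paradox~\cite{feld}. Let
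\[
\tau=\inf\{\rem(\gamma)+\add(\gamma):\ g_\gamma\equiv1\}
\]
be the earth mover's distance between a random link and a random pair. The next theorem is proved in Section~S4.

\begin{theorem}\label{thm:asymmetry}
For every bounded graphon $W$:
\begin{enumerate}[label=(\alph*)]
\item $\Phi(0,\alpha)=\Phi(0,0)=\auc(W)$ for every $\alpha\ge0$;
\item $\Phi(\rho,\alpha)=\frac12$ if and only if $\rho\ge\frac\tau2+\sigma^2$ and $\alpha\ge\frac\tau2-\sigma^2$.
\end{enumerate}
\end{theorem}

By part (a), additions alone leave the best predictor as accurate as it was without an attack. By part (b), complete concealment requires a minimum number of edits of each kind, and a surplus of one kind cannot replace the other. The two minima differ by $2\sigma^2d$ edits per link, to first order.

Compare this with the nine local indices in~\cite{waniek}. The secret links have at most $M^2md^2/n=o(md)$ common neighbours in total, in expectation. Removing one edge for each of them gives every secret link the minimum score, zero, under all nine indices (with $0/0=0$). Their $\ROC$ is then at most $1/2$. Against the same attack, PTR stays arbitrarily close to $\auc(W)$, which exceeds $1/2$ unless $W=1$ almost everywhere.

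Three examples show how the cost depends on the network.

\begin{itemize}
\item \emph{Communities.} Take $q\ge2$ equal blocks and $0<\delta\le1$, with $W=1+(q-1)\delta$ inside blocks and $W=1-\delta$ between them. Then
\[
\Phi(\rho,\alpha)=\frac12+\frac12\Big(\delta\Big(1-\frac1q\Big)-\frac{\min\{\rho,\alpha\}}{\delta}\Big)_+ .
\]
Indeed, if a fraction $s$ of disguised links lie inside blocks, the indicator of lying inside a block has $\ROC$ equal to $\frac12+\frac12(s-\frac1q)$. Initially $s=\frac1q+\delta(1-\frac1q)$, and changing a node's block costs $\delta$ from each budget. This gives the lower bound. Moving one endpoint of randomly selected internal links to a uniform point outside its block attains it.

\item \emph{Popularity.} Let $W(x,y)=\deg_W(x)\deg_W(y)$. Size-biasing makes $\deg_W$ stochastically larger, so there is a disguise with $g_\gamma\equiv1$ that never increases it. This disguise adds nothing, and hence $\Phi(2\sigma^2,0)=\frac12$.

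\item \emph{Many latent dimensions.} Encode standard Gaussian vectors in $\R^s$ as types, and let $W=\psi(\langle x,y\rangle/\sqrt s)$ with $\psi$ an $L$-Lipschitz function. Then $r(x,x')+r(x',x)\le L|x-x'|/\sqrt s$. The relative entropy of $W$ is at most $\log M$, so Talagrand's inequality gives $\tau\le2L\sqrt{(\log M)/s}$. High dimension therefore makes concealment cheap against every algorithm, as it makes attacks cheap in classification~\cite{mahloujifar}.
\end{itemize}

\section*{Materials and Methods}

\subsection*{Analyzing Disguises}

Let $\chi(a,b)$ equal $1$, $\frac12$ or $0$ according as $a>b$, $a=b$ or $a<b$. For a score $\phi$ on $[0,1]^2$, put
\[
\auc(\phi;g)=\iint g(z)\,\chi(\phi(z),\phi(z'))\,dz\,dz' .
\]
Symmetrizing in $z,z'$ shows that $\auc(\phi;g)\le\auc(g)$, with equality if $\phi=g$. The functional $\auc(\cdot)$ is convex and $1$-Lipschitz in $L^1$. For a density $g$,
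\begin{equation}\label{eq:gini}
\auc(g)=\tfrac12+\tfrac14\iint|g(z)-g(z')|\,dz\,dz'\ \ge\ \tfrac12+\tfrac14\|g-1\|_1 .
\end{equation}

The first lemma says that the evaders gain little by crowding into a small set of types.

\begin{lemma}\label{lem:cap}
Let $\gamma$ be a disguise, $g=g_\gamma$, and $C>0$. \emph{Cap} $\gamma$ at $C$ by replacing $(x',y')$ with $(x,y)$ whenever $g(x',y')>C$. The result is a disguise with no larger costs. Its density $\tilde g$ satisfies $\tilde g\le C+M$ and $\auc(\tilde g)\le\auc(g)+1/C$.
\end{lemma}

\begin{proof}
The claim about costs is immediate. The set $\Omega=\{g>C\}$ has area $|\Omega|\le1/C$. Put $g_0=g\mathbf 1_{\Omega^c}$ and $s=\int_\Omega g$. Then $\tilde g=g_0+g_1$ with $0\le g_1\le W$ and $\int g_1=s$. Hence $\tilde g\le C+M$ and $\auc(\tilde g)\le\auc(g_0)+s$.

The difference $\max\{g(z),g(z')\}-\max\{g_0(z),g_0(z')\}$ is nonnegative, and it equals $g(z)-g(z')$ when $z\in\Omega$ and $z'\notin\Omega$. Therefore
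\[
\auc(g)-\auc(g_0)\ge s(1-|\Omega|)-|\Omega|(1-s)=s-|\Omega|. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:continuity}
For all $\rho,\alpha\ge0$, we have $\lim_{\eta\downarrow0}\Phi(\rho+\eta,\alpha+\eta)=\Phi(\rho,\alpha)$.
\end{lemma}

\begin{proof}
By monotonicity the limit $\Phi_0$ exists and is at most $\Phi(\rho,\alpha)$. Choose disguises with costs at most $(\rho+1/j,\alpha+1/j)$ whose values tend to $\Phi_0$. Cap them at $C$ and call the results $\gamma_j$. Along a subsequence, $\gamma_j$ converges weakly to a law $\gamma$ on $[0,1]^4$, and $g_{\gamma_j}$ converges weakly in $L^2$. Thus $\gamma$ is a disguise with $g_\gamma\le C+M$. A convex continuous functional is weakly lower semicontinuous, so $\auc(g_\gamma)\le\Phi_0+1/C$.

If $r$ is defined from a continuous function $\widetilde W$ in place of $W$, the costs of $\gamma_j$ converge to those of $\gamma$. Since the marginal densities are bounded, this replacement changes each cost by at most $2(C+2M)\|W-\widetilde W\|_1$, which can be made arbitrarily small. Hence $\gamma$ has costs at most $(\rho,\alpha)$. Let $C\to\infty$.
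\end{proof}

\subsection*{Tools and Conventions}

Besides elementary concentration bounds and the minimax theorem for polytopes, we use the following published results.

\begin{itemize}
\item \emph{Grothendieck's inequality} (see~\cite{guedon}). For a real matrix $B$ and vectors $a_u,b_v$ of length at most $1$, we have $|\sum B_{uv}\langle a_u,b_v\rangle|\le2\max_{s,s'\in\{\pm1\}^n}s^{\top}Bs'$.

\item \emph{Regularized random graphs}~\cite[Theorem 2.1]{le}. Suppose edges are independent, with probabilities at most $d_0/n$. With probability at least $1-1/n$, deleting the edges at any set of at most $10n/d_0$ nodes leaves an adjacency matrix within $O(\sqrt{d_0}+\sqrt{d_1})$ of the original expected adjacency matrix in operator norm. Here $d_1$ is the remaining maximum degree.

\item \emph{Symmetrization and contraction}~\cite{ledoux}. If $b,b_1,\dots,b_t$ are independent and identically distributed vectors of length at most $R'$, then
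\[
\Ex\sup_{|a|\le R}\Big(\Ex|\langle a,b\rangle|-\frac1t\sum_i|\langle a,b_i\rangle|\Big)\le\frac{2RR'}{\sqrt t}.
\]

\item \emph{Talagrand's inequality}~\cite{talagrand}, used only in the third example. The squared quadratic Wasserstein distance from a law to the standard Gaussian is at most twice their relative entropy.
\end{itemize}

In the proofs, $k$ is fixed as $n\to\infty$, and implicit constants may depend on $k,\rho,\alpha$ and $W$. The symbols $o_P$ and $O_P$ denote bounds in probability.

\section*{Conclusion}

For bounded graphon networks in the regime~\eqref{eq:regime}, we determined the best $\ROC$ that a link predictor can guarantee under attack, and approached it in polynomial time. The fragility of the local indices is avoidable there: lowering the accuracy of the best predictor takes a number of edits per link proportional to the average degree, and these must include removals.

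The results are asymptotic, the required $k$ depends on $W$, and PTR is too expensive to run on large networks as written. We have not determined the value of the game for a single secret link, for bounded degrees, for unbounded graphons, or for sparse networks with strong clustering. Average precision, the other metric used in~\cite{waniek}, also remains to be treated.

\appendix
\renewcommand{\thesection}{S\arabic{section}}

\section*{Organization of the Appendix}
\begin{itemize}
\item \textbf{Section S1} proves the certificate in Theorem~\ref{thm:certificate}.
\item \textbf{Section S2} evaluates it in graphon networks, proving Theorem~\ref{thm:main}(a).
\item \textbf{Section S3} analyses LTI, proving Theorem~\ref{thm:main}(b).
\item \textbf{Section S4} proves Theorem~\ref{thm:asymmetry}.
\end{itemize}

\section{Proof of Theorem~\ref{thm:certificate}}

An evader's profile can change because its edges change or because its neighbours change class. The linear program accounts for the first effect. We begin by showing that the second is negligible.

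Let $A$ be the adjacency matrix of $G$. Call a node \emph{light} if its degree in $G$ is at most $kd$. We have $|H|=(1+o_P(1))m$, and so $|E\triangle E'|=O_P(md)$.

Run Steps 2--4 on $G$, with the same landmarks and shifts as on $G'$. This gives a matrix $Y$, \emph{clean classes}, and \emph{clean profiles} $p_u$, all independent of $H$. Say that a node \emph{switches} if its clean class differs from its class in $G'$. Let $\omega_w$ be the probability that $w$ switches, given $H$ and $G'$.

\begin{lemma}\label{lem:stable}
$\sum_w\omega_w^2=O_P(m)$.
\end{lemma}

\begin{proof}
Adding the optimality conditions of the two projections onto $\mathcal M$ gives
\[
\|Y-Y'\|_F^2\le\frac nd\langle A-A',Y-Y'\rangle\le\frac{4kn}{d}\,|E\triangle E'|,
\]
since the matrices in $\mathcal M$ have entries in $[-k,k]$. For a uniform shift $\xi$, the probability that $\lfloor a+\xi\rfloor\ne\lfloor b+\xi\rfloor$ is at most $|a-b|$. Hence $\omega_w\le\frac{tk}{n}\sum_v|Y_{wv}-Y'_{wv}|$. By Cauchy--Schwarz, $\sum_w\omega_w^2\le t^2k^2\|Y-Y'\|_F^2/n=O_P(m)$.
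\end{proof}

Let $N_w$ count the pairs $(e,u)$ in which $e$ is a secret link with two light endpoints, $u$ is one of them, and $u$ is adjacent to $w$ in $G$.

\begin{lemma}\label{lem:spread}
If random weights $a_w\in[0,1]$ satisfy $\sum_wa_w^2=O_P(m)$, then $\sum_wN_wa_w=o_P(md)$. The weights may depend arbitrarily on $H$.
\end{lemma}

\begin{proof}
The variable $N_w$ is a sum of independent indicators with coefficients at most $2$. Thus
\[
\Ex N_w\le\deg_G(w)\,kd\,\theta=\frac{2km}{n}\deg_G(w),\qquad \operatorname{Var}N_w\le2\,\Ex N_w .
\]
The sum of $\Ex N_w$ over nodes that are not light is therefore $o(md)$. The sum of $\Ex N_w^2$ over light nodes is $O(md+m^2d^2/n)=o(md^2)$. Apply Markov's inequality to both sums, and Cauchy--Schwarz to the light nodes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:certificate}]
For the solution found in Step 5, define on $\R^{2K}$
\[
\Psi(z)=\min\Big\{1,\ \min_{e'}\big[f(e')+\lambda D(z,p'_{e'})+\mu D(p'_{e'},z)\big]\Big\}.
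\]
This function takes values in $[0,1]$ and is $k$-Lipschitz in $\ell_1$. The constraints give $h(e)\le\Psi(p'_e)$, so
\begin{equation}\label{eq:lp}
\avg_{E'}\Psi(p'_e)-\lambda\rho-\mu\alpha\ge\Gamma .
\end{equation}

\emph{From $\ROC$ to $f$.} Put $f^*(e)=1$ if $e$ has a flagged endpoint, and $f^*(e)=f(e)$ otherwise. A draw from a uniformly chosen row of $Z$ is uniform on $\{1,\dots,n^2\}$. Since $|E'|+|H|=o(n^2)$, a randomly oriented random non-edge outside $H$ is within $o(1)$ of a uniform element of $V^2$ in total variation. It has a flagged endpoint with probability at most $2|F|/n+o(1)$. Averaging over the coin flips of Step 6 therefore gives an $\ROC$ of at least
\begin{equation}\label{eq:score}
\avg_Hf^*(e)-2|F|/n-o(1).
\end{equation}

\emph{Charging the edits.} The expected number of secret links that have a non-light endpoint or are not isolated is at most $\theta\,o(nd)+\theta|E|\cdot2kd\theta=o(m)$. Among the remaining secret links, take those with no flagged endpoint, and let $S$ be the set of their endpoints.

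Write $e_G(S)$ and $e_{G'}(S)$ for the numbers of edges inside $S$. Lemma~\ref{lem:spread}, with the indicator of $S$ as weights, gives $e_G(S)=o_P(md)$. If $S$ is nonempty, the matrix $\mathbf 1_S\mathbf 1_S^\top/|S|$ fails the test in Step 1 when that step stops. As $|S|\le2|H|$, it follows that
\[
e_{G'}(S)\le\frac{d|S|}{2k^2}+\frac{kd|S|^2}{2n}\le\big(k^{-2}+o_P(1)\big)md .
\]

Let $\tilde p_u$ be the profile obtained by counting the neighbours of $u$ in $G$, using the classes of $G'$. An edit affects two nodes of $S$ only if it lies inside $S$, and each node of $S$ loses exactly one secret link. Hence
\begin{align*}
\sum_{u\in S}D(\tilde p_u,p'_u)&\le\frac{|E^-|+e_G(S)+|S|}{d}\le(\rho+o_P(1))m,\\
\sum_{u\in S}D(p'_u,\tilde p_u)&\le\frac{|E^+|+e_{G'}(S)}{d}\le(\alpha+k^{-2}+o_P(1))m.
\end{align*}
Also,
\[
\sum_{u\in S}\|\tilde p_u-p_u\|_1\le\frac2d\sum_{w\text{ switches}}N_w=o_P(m).
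\]
The last step holds because the middle expression has conditional mean $\frac2d\sum_wN_w\omega_w$ given $H$ and $G'$, which is $o_P(m)$ by Lemmas~\ref{lem:stable} and~\ref{lem:spread}.

For each secret link $e$ inside $S$, the definition of $\Psi$ gives
\[
f(e)\ge\Psi(p_e)-k\|\tilde p_e-p_e\|_1-\lambda D(\tilde p_e,p'_e)-\mu D(p'_e,\tilde p_e).
\]
For links with a flagged endpoint, $f^*(e)=1\ge\Psi(p_e)$. Summing and using $\mu\le k$, we obtain
\begin{equation}\label{eq:charge}
\avg_Hf^*(e)\ge\avg_H\Psi(p_e)-\lambda\rho-\mu\alpha-1/k-o_P(1).
\end{equation}

\emph{From secret links to all edges.} The function $\Psi$ may depend on $H$, so a uniform bound is needed. Condition on the landmarks and shifts. The clean profiles are then fixed, and $H$ is still an independent sample from $E$ of expected size $(1+o(1))m$. Edges with light endpoints have $p_e\in[0,k]^{2K}$. On this cube, the $[0,1]$-valued $k$-Lipschitz functions have a finite $\eta$-net in the supremum norm for each $\eta>0$, of size independent of $n$. Apply Chebyshev's inequality to each member of the net, and then let $\eta\to0$. The other edges form a vanishing fraction of both $E$ and $H$, so
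\begin{equation}\label{eq:sample}
\avg_H\Psi(p_e)=\avg_E\Psi(p_e)+o_P(1).
\end{equation}

\emph{From $G$ to $G'$.} We have
\[
\sum_{u\in V}\|p_u-p'_u\|_1\le\frac2d\Big(|E\triangle E'|+\sum_{w\text{ switches}}\deg_G(w)\Big)=o_P(n).
\]
Here we used that the non-light nodes have total degree $o(nd)$, and that $\sum_w\omega_w=O_P(\sqrt{nm})$. All but $o_P(nd)$ edges of $E\cup E'$ lie in $E\cap E'$ and have light endpoints. Each node lies in at most $kd$ such edges. The Lipschitz bound now gives
\begin{equation}\label{eq:observed}
\avg_E\Psi(p_e)=\avg_{E'}\Psi(p'_e)+o_P(1).
\end{equation}

Combine \eqref{eq:lp}--\eqref{eq:observed}. All quantities in the resulting inequality are bounded, so we may take expectations.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(a)}

Let $G=G(n,d,W)$ and $k\ge3M^2$; note that $M\ge1$. Chebyshev's inequality gives $|E|=(1+o_P(1))nd/2$. Chernoff's bound shows that the nodes of degree above $2Md$ have total degree $o_P(nd)$. We may therefore condition on $G$ and apply Theorem~\ref{thm:certificate}. It remains to show that few nodes are flagged and that $\Gamma$ is nearly $\Phi(\rho,\alpha)$ or more.

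\begin{lemma}\label{lem:flag}
$\Ex|F|=o(n)$.
\end{lemma}

\begin{proof}
Call a node \emph{bad} if its degree in $G$ exceeds $2Md$, or if it lies in more than $d\sqrt{m/n}$ pairs of $E\triangle E'$. The first event has probability at most $e^{-Md/3}$ for each node. Thus, with probability $1-o(1)$, it holds for at most $10n/(Md)$ nodes. The second holds for $O_P(\sqrt{nm})$ nodes. So there are $o_P(n)$ bad nodes, and they include all nodes of degree above $kd$ in $G'$.

Let $P$ be the expectation of $A$ given the types. On the nodes that are not bad, $A-P$ has operator norm $O(\sqrt d)$ with probability $1-o(1)$, by~\cite{le}. On these nodes, $A'-A$ has absolute row sums at most $d\sqrt{m/n}$. Hence $A'-P$ has operator norm $o(d)$ there.

Assume these events, and consider a round of Step 1. Let $B$ be the restriction of $A'-\frac{kd}{n}J$ to the unflagged nodes, so that $\|B\|\le2kd$. Let $Q$ be the coordinate projection onto those that are not bad, and let $\zeta=\sum_{w\text{ bad}}X_{ww}$. Since $X$ has nonnegative entries and $P\le\frac{kd}{n}J$ entrywise,
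\[
\langle QBQ,X\rangle\le\langle Q(A'-P)Q,X\rangle\le o(d).
\]
Next, $B-QBQ=(I-Q)B+QB(I-Q)$. Since $\|X^{1/2}\|_F=1$ and $\|(I-Q)X^{1/2}\|_F=\sqrt\zeta$, Cauchy--Schwarz gives $\langle B-QBQ,X\rangle\le2\|B\|\sqrt\zeta$. Therefore $d/k^2\le o(d)+4kd\sqrt\zeta$, and $\zeta\ge1/(25k^6)$ for large $n$.

Each round thus flags a new bad node with probability at least $1/(25k^6)$. The expected number of rounds is at most $25k^6$ times the number of bad nodes. Since $|F|\le n$ always, the lemma follows.
\end{proof}

For the analysis, sort the nodes by type and identify the $i$th node with the interval $(\frac{i-1}n,\frac in]$. Matrices then become step functions on $[0,1]^2$. Put $\bar A=(n/d)A'$ and
\[
\kappa=\sup_{|a|\le1,\ |b|\le1}\Big|\iint(\bar A-W)(x,y)\,a(x)\,b(y)\,dx\,dy\Big|,
\]
where $a,b$ range over measurable functions. Let $\Pi$ be the operator that averages a function, in its second variable, over each class of Step 3. Put $U=\Pi\bar A$. The function $U(u,\cdot)$ is constant on each class, and its integrals over the classes are the entries of $p'_u$. Consequently,
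\begin{equation}\label{eq:profile}
\int\big(U(u,z)-U(u',z)\big)_+\,dz=D(p'_u,p'_{u'}).
\end{equation}
Finally, let $W_k$ be the average of $W$ over the cells of the uniform $k\times k$ grid, so that $\|W-W_k\|_2\to0$ as $k\to\infty$.

\begin{lemma}\label{lem:estimate}
We have $\kappa=o_P(1)$, and
\[
\|U-W\|_1\le2\|W-W_k\|_2+\Delta+o_P(1),
\]
where $\Delta\ge0$ and $\Ex\Delta\le5/k$.
\end{lemma}

\begin{proof}
Let $P$ be as above. First, $\|(n/d)P-W\|_1=o_P(1)$. For continuous $W$ this follows from the Glivenko--Cantelli theorem. It extends to bounded $W$ by approximation, because sampling a function at the off-diagonal pairs of types does not increase its $L^1$ norm in expectation.

For fixed sign vectors $s,s'$, the quantity $s^\top(A-P)s'$ is a sum of conditionally independent centred terms. They are bounded by $2$ and have total variance at most $2Mnd$. By Bernstein's inequality, the sum exceeds $\eta nd$ with probability $e^{-\Omega(nd)}$ for every fixed $\eta>0$. This permits a union bound over the $4^n$ choices of signs. Also $\|(n/d)(A'-A)\|_1=O_P(m/n)$. These three facts give $\kappa=o_P(1)$.

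Write $W_k(x,y)=\langle a(x),b(y)\rangle$, where $a(x)$ is $\sqrt k$ times a coordinate vector of $\R^k$. Then $|b(y)|^2\le M^2\le k$. Averaging these vectors over the node intervals gives a matrix $Y^\circ\in\mathcal M$ with $\|Y^\circ-W_k\|_2=o(1)$. Optimality of $Y'$ gives $\langle\bar A-Y',Y^\circ-Y'\rangle\le0$ in $L^2$. By this and Grothendieck's inequality,
\begin{align*}
\|W-Y'\|_2^2&\le\|W-Y^\circ\|_2^2+2\langle W-Y',Y^\circ-Y'\rangle\\
&\le\|W-Y^\circ\|_2^2+2\langle W-\bar A,Y^\circ-Y'\rangle
\le\|W-Y^\circ\|_2^2+8k\kappa .
\end{align*}

Let $\Delta$ be the largest value of $\frac1n\sum_v|Y'_{wv}-Y'_{w'v}|$ over nodes $w,w'$ in the same class. The rows of two such nodes differ by at most $1/k$ at every landmark. Their difference has the form $v\mapsto\langle a,b_v\rangle$, where $|a|\le2\sqrt k$ and the vectors $b_v$ come from a fixed factorization of $Y'$. Symmetrization and contraction give $\Ex\Delta\le1/k+4k/\sqrt t=5/k$.

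Let $T$ be the transpose of $Y'$. Then $\|\Pi T-T\|_1\le\Delta$, and $\|W-T\|_1\le\|W-Y'\|_2$ because $W$ is symmetric. Summing over the classes gives $\|\Pi(\bar A-W)\|_1\le K\kappa$. As $\Pi$ is a contraction in $L^1$,
\[
\|U-W\|_1\le K\kappa+2\|W-Y'\|_2+\Delta. \qedhere
\]
\end{proof}

The idea for the last step is that the dual of the linear program is a disguise on the observed profiles. We convert it into a disguise for $W$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
For fixed $Z,\lambda,\mu$, the best value of $\avg_{E'}h$ is the minimum of
\[
\Ex\big[f(e')+\lambda D(p'_e,p'_{e'})+\mu D(p'_{e'},p'_e)\big]
\]
over the laws of pairs $(e,e')$ in which $e$ is a uniform oriented edge of $G'$. Given such a law, let $(x',y')$ be a uniform point in the square that represents $e'$, and let $g$ be its density. The maximum of $\Ex f(e')$ over $Z$ is attained by the permutation that sorts the values of $g$, and it equals $\auc(g)$. The minimax theorem therefore gives
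\[
\Gamma=\min\Big\{\auc(g)+k\big(\Ex D(p'_e,p'_{e'})-\rho\big)_++k\big(\Ex D(p'_{e'},p'_e)-\alpha\big)_+\Big\}.
\]
Since $\Gamma\le1$, a minimizing law satisfies
\begin{equation}\label{eq:dual}
\auc(g)\le\Gamma,\quad \Ex D(p'_e,p'_{e'})\le\rho+\tfrac1k,\quad \Ex D(p'_{e'},p'_e)\le\alpha+\tfrac1k .
\end{equation}

Divide the nodes of degree at most $kd$ in $G'$ into groups within which profiles differ by at most $1/k$ in $\ell_1$. The number of groups can be bounded in terms of $k$ alone. The remaining $o_P(n)$ nodes form one more group. Let $(x,y)$ have density $W$. Because $\kappa=o_P(1)$, the pair of groups containing $(x,y)$ and the pair of groups containing $e$ have laws within $o_P(1)$ in total variation. We can thus couple $(x,y)$ with $(e,e',x',y')$ so that, except with probability $o_P(1)$, these pairs agree and avoid the last group. This defines a disguise with density $g$.

Write $e=(u,v)$, $e'=(u',v')$ and $\epsilon(x)=\|U(x,\cdot)-W(x,\cdot)\|_1$. When the coupling succeeds, \eqref{eq:profile} and the triangle inequality give
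\[
r(x,x')\le\epsilon(x)+\tfrac1k+D(p'_u,p'_{u'})+\epsilon(x').
\]
Corresponding bounds hold for $r(y,y')$, $r(x',x)$ and $r(y',y)$. When it fails, each of these is at most $M$.

Cap the disguise at $C$. The moves that survive have $g(x',y')\le C$, so they contribute at most $C\|U-W\|_1$ to the mean of $\epsilon(x')$. The mean of $\epsilon(x)$ is at most $M\|U-W\|_1$. By \eqref{eq:dual} and Lemma~\ref{lem:cap},
\[
\Gamma\ge\Phi(\rho+\eta,\alpha+\eta)-\frac1C,\qquad
\eta=\frac3k+2(M+C)\|U-W\|_1+o_P(1).
\]

Take $C=4/\varepsilon$. By Lemma~\ref{lem:continuity}, choose $\eta_0>0$ with $\Phi(\rho+\eta_0,\alpha+\eta_0)\ge\Phi(\rho,\alpha)-\varepsilon/4$. For all sufficiently large $k$, we have $1/k\le\varepsilon/4$, and Lemma~\ref{lem:estimate} with Markov's inequality gives $\Pr(\eta>\eta_0)\le\varepsilon/4+o(1)$. Hence $\Ex\Gamma\ge\Phi(\rho,\alpha)-3\varepsilon/4-o(1)$. Theorem~\ref{thm:certificate} and Lemma~\ref{lem:flag} complete the proof.
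\end{proof}

\section{Proof of Theorem~\ref{thm:main}(b)}

\begin{proof}
We may assume $\varepsilon<1$. Choose a disguise with costs at most $(\rho,\alpha)$ and value at most $\Phi(\rho,\alpha)+\varepsilon/2$. Modify it to keep $(x',y')=(x,y)$ with probability $\varepsilon/2$. Then average it with its image under exchanging the two endpoints. By convexity, the resulting symmetric disguise $\gamma$ has density $g$ with $\auc(g)\le\Phi(\rho,\alpha)+\varepsilon$. Its costs are at most $(1-\varepsilon/2)\rho$ and $(1-\varepsilon/2)\alpha$.

We analyse LTI without its final budget check, and first show that this check is passed with probability $1-o(1)$.

\emph{The budgets.} We treat removals; the argument for additions is the same with all differences reversed. For large $n$ we have $p\le\frac12$, so $\pi$ is increasing in $p$ with derivative $(1-\theta)/(1-\theta p)^2\le1$. Given $H$ and the old and new types, a pair $uw$ is therefore removed with probability at most
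\[
\frac dn\big(W(x_u,x_w)-W(x'_u,x'_w)\big)_+ .
\]

Imagine drawing tentative new types $(\hat x_u,\hat x_v)$ for every pair $uv$, independently across pairs given the old types, and using them only for the isolated secret links. Put
\[
c_{uv}=\frac1n\sum_{w\ne u,v}\ \sum_{a\in\{u,v\}}\big(W(x_a,x_w)-W(\hat x_a,x_w)\big)_+
\]
and $c^\circ_{uv}=r(x_u,\hat x_u)+r(x_v,\hat x_v)$. The conditional mean of $|E^-|$ is at most
\[
d\sum_{uv\in H}c_{uv}+O(|H|^2d/n),
\]
where the last term covers pairs of evaders and is $o_P(md)$.

Given $uv\in H$, the other types are independent and uniform, so the mean of $|c_{uv}-c^\circ_{uv}|$ is $O(n^{-1/2})$. The sum $\sum_{uv\in H}c^\circ_{uv}$ has mean $(1+o(1))m\rem(\gamma)$. Its terms for disjoint pairs are independent, and two overlapping pairs are both secret with probability $O(m^2/n^4)$. Its variance is thus $O(m+m^2/n)=o(m^2)$. The removals are conditionally independent, so the conditional variance of $|E^-|$ is at most its conditional mean. We conclude that $|E^-|\le(\rem(\gamma)+o_P(1))md$. This suffices if $\rho>0$.

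If $\rho=0$, then almost surely $W(x_u,\cdot)\le W(x'_u,\cdot)$ almost everywhere, for every $u$. Let $uw\notin H$. Given $H$ and $(x_u,x'_u)$, the law of $x_w$ is absolutely continuous. Given $H$ and $(x_w,x'_w)$, so is the law of $x'_u$, since $\gamma$ has absolutely continuous marginals. Hence almost surely
\[
W(x_u,x_w)\le W(x'_u,x_w)\le W(x'_u,x'_w),
\]
and no edge is removed.

\emph{The accuracy.} Fix a predictor and extend its scores $s$ to all pairs by giving the edges of $G'$ score zero. Each pair is secret with probability $2m/n^2$. There are $(1+o_P(1))m$ secret links and $(1+o_P(1))n^2/2$ other non-edges. It follows that $\Ex\,\ROC$ is at most $o(1)$ plus the average, over disjoint pairs $e,e'$, of
\[
T(e,e')=\Ex\big[\chi(s(e),s(e'))\mid e\in H\big].
\]

Fix $e$ and $e'$. For $z,z'\in[0,1]^2$, consider the following experiment. Give $e$ the new types $z$, and $e'$ the new types $z'$. On the other $n-4$ nodes, generate types, secret links and new types as usual. Leave out $e$, $e'$ and those secret links, and draw every other edge independently with probability $\pi$ evaluated at the new types. Let $\varphi(z,z')\in[0,1]$ be the mean of $\chi(s(e),s(e'))$ on the resulting network.

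Now condition the actual game on $e\in H$. The old types of $e$ have density $W$, and all other types are independent and uniform. Except with probability $O(m/n+d/n)$, no other secret link meets the four nodes and $e'$ is not a published edge. Moreover, given $H$ and all old and new types, the pairs outside $H$ are edges of $G'$ independently with probabilities $\pi'$. So, up to $o(1)$ in total variation, $G'$ is the outcome of the experiment with $z$ drawn from $g$ and $z'$ drawn independently and uniformly.

Conditioning on $e'\in H$ gives the same experiment with the laws of $z$ and $z'$ exchanged. Therefore
\begin{align*}
T(e,e')+T(e',e)&=\iint\big[g(z)\varphi(z,z')+g(z')(1-\varphi(z,z'))\big]\,dz\,dz'+o(1)\\
&\le2\auc(g)+o(1).
\end{align*}
None of the error terms depends on the predictor. Averaging over $e,e'$ finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:asymmetry}}

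For part (a), the idea is that additions can only raise the score $W$. The order between types, however, is defined only up to null sets, and a disguise may use pairs such as $(x',y)$ that lie in a null set. We therefore approximate $W$ by scores that are monotone pointwise.

\begin{proof}[Proof of (a)]
Keeping all types unchanged shows that $\Phi(0,\alpha)\le\auc(W)$. For the reverse inequality, let $\gamma$ be a disguise with $\rem(\gamma)=0$. Write $x\preceq x'$ if $r(x,x')=0$. Then $x\preceq x'$ and $y\preceq y'$ almost surely under $\gamma$.

Divide $[0,1]$ into $j$ equal intervals. Let $a_i(y)$ be the average of $W(\cdot,y)$ over the $i$th interval, rounded down to a multiple of $1/j$. The vector $a(y)=(a_i(y))_{i\le j}$ takes finitely many values, and $y\preceq y'$ implies $a(y)\le a(y')$ coordinatewise. Discard the null set of points $y$ whose value is taken with probability zero. Let $\mathcal C$ be the cone of coordinatewise nondecreasing functions of $a(y)$. It is closed and convex in $L^2[0,1]$, and closed under pointwise minima and maxima.

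For each $x$, let $\phi_j(x,\cdot)$ be the $L^2$ projection of $W(x,\cdot)$ onto $\mathcal C$. By construction, $\phi_j$ is nondecreasing for $\preceq$ in its second variable. It is also nondecreasing in its first. To see this, let $w\le w'$ almost everywhere, with projections $\phi,\phi'$. Then, almost everywhere,
\[
(w-\min\{\phi,\phi'\})^2+(w'-\max\{\phi,\phi'\})^2\le(w-\phi)^2+(w'-\phi')^2 .
\]
Integrating and using uniqueness of the projection gives $\phi\le\phi'$. This holds at every retained point, since each retained value of $a$ has positive measure.

Each $a_i$ belongs to $\mathcal C$. If $i(x)$ is the index of the interval containing $x$, it follows that
\[
\|W-\phi_j\|_2^2\le\iint\big(W(x,y)-a_{i(x)}(y)\big)^2\,dx\,dy\longrightarrow0\quad\text{as }j\to\infty.
\]
Under $\gamma$ we have $\phi_j(x,y)\le\phi_j(x',y)\le\phi_j(x',y')$ almost surely. Hence
\begin{align*}
\auc(g_\gamma)&\ge\auc(\phi_j;g_\gamma)\ge\auc(\phi_j;W)\\
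&\ge\auc(\phi_j;\phi_j)-\|W-\phi_j\|_1\ge\auc(W)-2\|W-\phi_j\|_1 .
\end{align*}
Let $j\to\infty$.
\end{proof}

\begin{proof}[Proof of (b)]
We have $r(x,x')-r(x',x)=\deg_W(x)-\deg_W(x')$. In any disguise, $x$ and $y$ have density $\deg_W$. Thus, if $g_\gamma\equiv1$,
\[
\rem(\gamma)-\add(\gamma)=2\int\deg_W^2-2=2\sigma^2 .
\]
Among these disguises, the infima of the two costs are therefore $\frac\tau2+\sigma^2$ and $\frac\tau2-\sigma^2$, and a single sequence approaches both. If $\rho$ and $\alpha$ are at least these numbers, then $\Phi(\rho+\eta,\alpha+\eta)=\frac12$ for all $\eta>0$. Lemma~\ref{lem:continuity} gives $\Phi(\rho,\alpha)=\frac12$.

Conversely, suppose $\Phi(\rho,\alpha)=\frac12$, and let $\eta>0$. Choose a disguise with costs at most $(\rho,\alpha)$ and $\auc(g_\gamma)\le\frac12+\eta$. By \eqref{eq:gini}, $\|g_\gamma-1\|_1\le4\eta$. We can therefore make $(x',y')$ uniform by changing it with probability at most $2\eta$. This raises each cost by at most $4M\eta$. Hence $\rho+4M\eta\ge\frac\tau2+\sigma^2$ and $\alpha+4M\eta\ge\frac\tau2-\sigma^2$. Let $\eta\to0$.
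\end{proof}

\end{document}
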